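# Variance Bounds Imply Extreme Quantile Bounds for Heavy-Tailed Errors under Nonnegative Gaussian-Copula Spatial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Difference-in-Differences with few treated units, the controls reveal the marginal distribution of the errors, and within-unit information can bound the variance of the average treated error. To turn this bound into critical values, one needs the standardized average to have smaller tail quantiles than a single standardized error. This property has been justified for elliptical errors. We establish it for smooth heavy-tailed marginals, including the logistic, the Laplace and Student's $t$ with more than two degrees of freedom, under every Gaussian copula with nonnegative correlations. It holds below a significance level that depends only on the marginal distribution, and not on the number of units, their weights or their correlations. Within our class of marginals, one explicit inequality is sufficient for this and, apart from its boundary case, necessary. We do not compute the threshold level, which can be smaller than 5%. The result also makes the square-root formula for Value-at-Risk conservative at high levels, for risks of a common shape that satisfy the same assumptions.

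## 1 Introduction

Spatial correlation is hard to handle in Difference-in-Differences (DID) when few units are treated. Conley and Taber (2011) and Ferman and Pinto (2019) learn the distribution of a single error from the controls. The estimator, however, depends on an average of several errors, whose dependence is unknown when no distance metric is available.

Alvarez and Ferman (2020) (henceforth AF) propose four conservative procedures for this problem. Their Method 4 gives the shortest of the four intervals in their simulations and application. It bounds the variance of the average by using within-unit correlations, and multiplies the quantiles of one standardized error by the square root of the bound. This requires an inequality of the form

$$
Q_{S}(u)\le \operatorname{sd}(S)\,Q_\xi(u),\qquad S=\sum_{i=1}^n w_i\xi_i, \tag{1}
$$

where $Q$ denotes a quantile function and the $\xi_i$ share a distribution with mean zero and variance one. AF derive what they need for elliptical errors. For Gaussian copulas with other marginals, they check it numerically on randomly drawn correlation matrices.

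We determine when (1) holds in the tail, simultaneously for all $n$, all positive weights and all Gaussian copulas with nonnegative correlations. Write $\xi=g(Z)$, with $Z$ standard normal and $g$ increasing. Under smoothness and growth conditions on $g$, the answer depends on two numbers:

$$
\kappa=\lim_{x\to\infty}\frac{xg'(x)}{g(x)},\qquad \beta=\mathbb E[g'(Z)^2].
$$

If $\kappa>\beta$, then (1) holds for all $u\ge u_0$, where $u_0<1$ depends only on $g$. If $\kappa<\beta$, two units already violate (1) at every sufficiently high level. The first case includes exponential tails such as the logistic, lognormal tails, and power tails of any index above two.

The closest results for non-elliptical dependent sums are tail asymptotics for a fixed joint distribution. Examples are Malevergne and Sornette (2004), Asmussen and Rojas-Nandayapa (2008), Daníelsson et al. (2013), Ibragimov and Prokhorov (2017), and Chen et al. (2026). The level at which such an approximation becomes accurate depends on the dimension, the weights and the dependence. A test needs one level that works for every admissible correlation matrix. The comparisons of Proschan (1965) hold at fixed levels, but they require independence and normalize by $\sum_i w_i$, which can be arbitrarily larger than $\operatorname{sd}(S)$. Fogarty (2026) compares Gaussian vectors whose covariance matrices are ordered in the positive semidefinite sense, which distinct correlation matrices never are. Bernard, Rüschendorf and Vanduffel (2017) bound quantiles under a variance constraint with an unrestricted copula. To our knowledge, no earlier result gives (1) uniformly over Gaussian copulas for a nonparametric class of marginals.

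The proof uses Gaussian isoperimetry to move the problem to a less extreme level, as in the study of Gaussian polynomials (Ledoux, 1996). At that level, a Hilbert space inequality replaces the sum by a power mean, which we control by adapting an argument of Gozlan et al. (2017). Since (1) is an equality under perfect correlation, none of these steps can afford to lose a constant. We handle the remaining error by averaging over the intermediate level.

## 2 Setting

We follow the framework of AF. There are $n$ treated units, and the number of controls $N_0$ tends to infinity. The post-pre difference in the average errors of unit $i$ is $W_i=h_i\xi_i$. The $\xi_i$ have a common distribution with mean zero and variance one. A DID estimator with positive weights $\omega_i$ on the treated units satisfies

$$
\widehat\alpha-\alpha\overset{p}{\to}S=\sum_{i=1}^n w_i\xi_i,\qquad w_i=\omega_ih_i,\qquad\text{and}\qquad \widehat Q_\xi(u)\overset{p}{\to}Q_\xi(u), \tag{2}
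$$

where $\widehat Q_\xi$ is the empirical quantile function of the normalized control residuals. AF obtain (2) from weak dependence among the controls and a consistently estimated scale model, and we take it as given. Throughout, $Q_Y(u)=\inf\{t:\mathbb P(Y\le t)\ge u\}$. We write $\Phi$ and $\phi$ for the standard normal distribution and density, and $\bar\Phi=1-\Phi$.

**Assumption 2.1.** For the treated units, $\xi_i=g(Z_i)$, where $g=Q_\xi\circ\Phi$ and $(Z_1,\dots,Z_n)\sim N(0,\Sigma)$. The correlation matrix $\Sigma$ has nonnegative entries.

The matrix $\Sigma$ is unknown and may be singular. It need not be related to any distance or factor structure.

## 3 Variance bounds with elliptical errors

We first recall where a variance bound comes from. Suppose unit $i$ aggregates $M_i$ individuals and $h_i^2=A+B/M_i$, where $A$ is the covariance between two individuals in the same unit. Let $M_T=\sum_iM_i$ and $\omega_i=M_i/M_T$. If individuals in different units are no more correlated than individuals in the same unit, then $\operatorname{cov}(W_i,W_j)\le A$ for $i\neq j$, and

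$$
\mathbb V(S)\le A+B/M_T. \tag{3}
$$

For elliptical errors, $S/\operatorname{sd}(S)$ has the same distribution as $\xi$, so (3) bounds the tail quantiles of $S$. Otherwise the shape of $S$ changes with $n$, $w$ and $\Sigma$, and (3) alone does not give this conclusion.

## 4 Variance bounds with heavy-tailed errors

We impose the following regularity on the marginal distribution.

**Assumption 4.1.** The function $g$ has a positive, locally Lipschitz derivative, and for some $b\in(0,1/2)$:

(i) $g'(x)+|g''(x)|\le Ce^{bx^2/2}$ almost everywhere, for a constant $C$;

(ii) on some half-line $[x_0,\infty)$, the function $a=g''/g'$ is continuously differentiable, $a'\le b$, and $1+xa(x)\to\kappa\in(0,\infty]$ as $x\to\infty$.

By l'Hôpital's rule, $xg'(x)/g(x)\to\kappa$. A tail of order $\exp(-t^\gamma)$ corresponds to $\kappa=2/\gamma$, while lognormal and power tails have $\kappa=\infty$. For a power tail, $b<1/2$ means that the tail index exceeds two.

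The proof allows several ways of measuring correlation. Call $\rho$ a *correlation scale* if

$$
\rho(r)=\sum_{k\ge1}c_kr^k,\qquad c_k\ge0,\quad c_1>0,\quad \sum_kc_k=1,\quad \beta:=\sum_kkc_k<\infty .
$$

The main example is the Pearson scale, $\rho(\Sigma_{ij})=\operatorname{corr}(\xi_i,\xi_j)$. Its $c_k$ are the squared Hermite coefficients of $g$, and $\beta=\mathbb E[g'(Z)^2]$. Other examples are the latent correlation $\rho(r)=r$, with $\beta=1$, and Spearman's correlation $\rho(r)=(6/\pi)\arcsin(r/2)$, with $\beta=2\sqrt3/\pi$. Define

$$
\sigma_\rho^2=\sum_{i,j}w_iw_j\rho(\Sigma_{ij}),\qquad
\pi_i=\frac{w_i\sum_jw_j\rho(\Sigma_{ij})}{\sigma_\rho^2},\qquad
d=1-\Big(\sum_{i,j}\pi_i\pi_j\Sigma_{ij}\Big)^{1/2}.
$$

On the Pearson scale, $\sigma_\rho=\operatorname{sd}(S)$ and $\pi_i$ is the share of unit $i$ in the variance. The index $d\in[0,1)$ vanishes exactly when all units are perfectly correlated.

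### 4.1 Case with $\kappa>\beta$: a single unit is the worst case

**Theorem 4.1.** *Suppose that Assumption 4.1 holds and that $\rho$ is a correlation scale with $\beta<\kappa$. There are $u_0<1$ and $c>0$, depending only on $g$ and $\rho$, such that*

$$
Q_S(u)\le(1-cd)\,\sigma_\rho\,Q_\xi(u)\qquad\text{for all }u\in[u_0,1),
$$

*for every $n$, all positive weights and every $\Sigma$ satisfying Assumption 2.1.*

*Proof.* See Appendices A.1–A.3.

Thus, beyond $u_0$, a single error has the largest quantile among all these sums with unit $\sigma_\rho$. Only perfectly correlated sums attain it. Table 1 lists examples, which are verified in Appendix B.

**Table 1: The criterion for the upper tail, on the Pearson scale**

| Marginal distribution | $\kappa$ | $\beta$ | Uniform validity of (1) at high levels |
|---|---|---|---|
| Student's $t$ or Pareto, index $>2$ | $\infty$ | finite | yes |
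| Lognormal, Johnson $S_U$ | $\infty$ | finite | yes |
| Logistic | $2$ | $\le15/\pi^2$ | yes |
| Laplace | $2$ | $\le3/2$ | yes |
| Exponential | $2$ | $<2$ | yes |
| Gamma, shape $\le0.01$ | $2$ | $>2$ | no |

The last row shows that having heavier tails than the normal is not enough.

### 4.2 Case with $\kappa<\beta$, and other inference problems

The next result shows why the theorem restricts the tail, the sign of the correlations and the level.

**Proposition 4.1.**

*(i) Suppose that Assumption 4.1 holds and $\kappa<\beta$. For some $r\in(0,1)$, two equally weighted units with $\Sigma_{12}=r$ satisfy $Q_S(u)>\sigma_\rho Q_\xi(u)$ for all $u$ close enough to one.*

*(ii) Let $\xi$ be a standardized Student variable with more than two degrees of freedom, and let $L>0$. For every $u$ close enough to one, there is a negative $\Sigma_{12}$ such that $S=\xi_1+\xi_2$ satisfies $Q_S(u)>L\operatorname{sd}(S)Q_\xi(u)$.*

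*(iii) If (1) holds at level $u$ for all independent sums, then $Q_\xi(u)\ge\Phi^{-1}(u)$.*

*Proof.* See Appendix A.4.

We leave the boundary $\kappa=\beta$ open. It contains the normal distribution, for which (1) is an identity.

## 5 Inference

Let $\widehat\sigma$ be an estimated bound on $\operatorname{sd}(S)$. Consider the test $\varphi$ that rejects $H_0:\alpha=\alpha_0$ when

$$
\widehat\alpha-\alpha_0>\widehat\sigma\,\widehat Q_\xi(1-\tau/2)\qquad\text{or}\qquad\widehat\alpha-\alpha_0<\widehat\sigma\,\widehat Q_\xi(\tau/2).
$$

**Corollary 5.1.** *Suppose that both $\xi$ and $-\xi$ satisfy Assumption 4.1 with $\kappa>\mathbb E[g'(Z)^2]$. There is $\tau_0>0$, depending only on the distribution of $\xi$, with the following property. If (2) and Assumption 2.1 hold, $\widehat\sigma\overset{p}{\to}\bar\sigma\ge\operatorname{sd}(S)$, and $\tau\le\tau_0$, then $\limsup_{N_0\to\infty}\mathbb E[\varphi]\le\tau$ under the null.*

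*Proof.* See Appendix A.5.

With $\bar\sigma^2=A+B/M_T$, this is AF's Method 4. For these marginals, copulas and levels, its high-level tail assumption therefore follows from the covariance restriction behind (3). Their Method 3 is the case $\bar\sigma=\sum_iw_i$. Any other variance bound can be used as well. For example, with equal weights and Pearson correlations at most $\bar r$, the interval of Method 3 can be multiplied by $\sqrt{\bar r+(1-\bar r)/n}$.

**Remark 5.1.** The proof gives no practically useful numerical value for $\tau_0$, and we do not claim validity at 5%. That claim would be false in general. The standardized $t_3$ distribution has $Q_\xi(0.975)\approx1.84$, so with many independent treated units and an exact variance bound, the nominal 5% test has size near 6.6%.

**Remark 5.2.** Let $v_i=w_iQ_\xi(u)$ be the stand-alone Value-at-Risk of risk $i$, net of its mean. Under its assumptions, Theorem 4.1 gives

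$$
Q_S(u)\le\Big(\sum_{i,j}\rho(\Sigma_{ij})v_iv_j\Big)^{1/2},\qquad u\ge u_0.
$$

This is the square-root formula used in insurance regulation, which can understate risk outside the elliptical case (Pfeifer and Strassburger, 2008). Integrating over $u$ gives the same bound for expected shortfall.

## 6 Conclusion

For smooth marginals joined by a Gaussian copula with nonnegative correlations, the comparison of $\kappa$ with $\beta$ decides, outside the boundary case, whether a variance bound controls extreme quantiles. When it does, one range of levels works for every number of units and every such correlation matrix. The criterion involves only the marginal distribution, which is the object that the controls identify. Finding the best threshold for particular marginals remains open.

## Appendix A: Proofs of the results in the main text

### A.1 Preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. We use two published inequalities.

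- **Isoperimetry** (Sudakov and Tsirelson, 1974; Borell, 1975). If $E$ is closed and $\gamma(E)\ge\Phi(y)$, then the closed $s$-neighborhood of $E$ has measure at least $\Phi(y+s)$.
- **Ehrhard's inequality** (Ehrhard, 1983). If $E_1,E_2$ are convex and $\gamma(E_j)\ge\Phi(y_j)$, then $\gamma(tE_1+(1-t)E_2)\ge\Phi(ty_1+(1-t)y_2)$ for $t\in[0,1]$.

In A.1–A.3 the assumptions of Theorem 4.1 hold, and $z=\Phi^{-1}(u)$. All constants, all $o(1)$ terms and the phrase "for large $z$" depend only on $g$ and $\rho$.

**Geometry.** Rescale the weights so that $\sigma_\rho=1$. If $d=0$, then $S$ is distributed as $\xi$, so we assume $d>0$. Write $Z_i=\theta_i\cdot X$, with $X\sim\gamma$ and unit vectors $\theta_i$. Put

$$
\ell_i=\sum_jw_j\rho(\Sigma_{ij}),\qquad \bar\theta=\sum_i\pi_i\theta_i,\qquad \bar Z=\sum_i\pi_iZ_i .
$$

Then $\pi_i=w_i\ell_i$, $\sum_i\pi_i=1$ and $|\bar\theta|=1-d$.

For a unit vector $\theta$, let $\Psi(\theta)=\bigoplus_k\sqrt{c_k}\,\theta^{\otimes k}$, so that $\langle\Psi(\theta),\Psi(\theta')\rangle=\rho(\theta\cdot\theta')$. The vector $f=\sum_iw_i\Psi(\theta_i)$ has norm one. Hence $\ell_i=\langle\Psi(\theta_i),f\rangle\in(0,1]$ and $\pi_i\le w_i$. For $r\in[0,1]$ we have $\rho(r)\ge c_1r$, and Jensen's inequality gives $\rho(r)\ge r^\beta\ge1-\beta(1-r)$.

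**Parameters.** Fix $\varepsilon\in(0,1)$ with $\beta+\varepsilon<\kappa$. Since $b<1/2$, we can also fix $p,q$ with

$$
q^2b<p<2<q .
$$

In particular, $qb<1$. Define $K(r)=\rho(r)\{1-\varepsilon(1-r)\}$, which satisfies

$$
K(r)\ge\max\{(1-\varepsilon)c_1r,\ r^{\beta+\varepsilon}\},\qquad 0\le r\le1. \tag{4}
$$

Since $\kappa>1$, we may enlarge $x_0>0$ so that $g>0$, $a>0$ and $xg'\ge g$ on $[x_0,\infty)$. Set

$$
\Lambda=\frac{g(z)}z,\qquad y_0=\sqrt{2p\log\Lambda},\qquad \lambda=y_0-2,\qquad J=[y_0,y_0+1].
$$

As $z\to\infty$ we have $\Lambda\to\infty$, and

$$
g'(z)\ge\Lambda,\qquad y_0=\Lambda^{o(1)},\qquad \phi(y)=\Lambda^{-p+o(1)}\ \text{ uniformly on }J. \tag{5}
$$

Let $\bar a=\sup_{[x_0,z]}\max\{a,g'/g\}$. From $a'\le b$ and $g'(x)=g'(z)+\int_z^xag'$, we get

$$
\max\{a(x),\,g'(x)/g(x)\}\le\bar a+b(x-z)_+,\qquad x\ge x_0. \tag{6}
$$

We claim that there is $\vartheta<1$ such that, for large $z$,

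$$
qb\le\vartheta,\qquad q\bar a\le\vartheta y_0,\qquad y_0\le\vartheta z. \tag{7}
$$

If $\kappa<\infty$, then $\bar a$ is bounded and $y_0=O(\sqrt{\log z})$, so (7) holds.

Suppose $\kappa=\infty$. Integrating $aa'\le ab$ gives $a^2\le2b\log g'+C$ on $[x_0,\infty)$. Integrating $g''=ag'$ shows that $g'/g\le\max\{C,\sup_{[x_0,z]}a\}$ on $[x_0,z]$. Thus $\bar a^2\le2b\log g'(z)+C$ and $\bar a=O(z)$. Since $\Lambda\le g'(z)\le\bar az\Lambda$ and $\log\Lambda/\log z\to\infty$, we have $\log g'(z)\sim\log\Lambda$. Therefore $q^2\bar a^2\le(q^2b/p+o(1))y_0^2$. Finally, $\log g'(z)\le(b/2+o(1))z^2$ gives $y_0^2\le(pb+o(1))z^2$. This proves (7).

**The left tail.** Write $g=g_1+g_2$, where $g_2=0$ on $[0,\infty)$ and $g_2'(x)=g'(x)\min\{1,-x\}$ for $x<0$. Both functions are nondecreasing, $g_2\le0$, and $g_1$ is constant on $(-\infty,-1]$. The envelope $\bar g(\zeta)=\sup_{x\ge\zeta}g_2'(x)$ vanishes for $\zeta\ge0$. It satisfies $\mathbb E[\bar g(Z)^q]<\infty$ because $qb<1$.

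### A.2 Lemmata

**Lemma A.1.** *Let $c_*=\frac\varepsilon2(1-2/q)$.*

*(a) For real $t_i$, $\|\sum_iw_it_i\Psi(\theta_i)\|^2\le\sum_i\pi_it_i^2$.*

*(b) $\sum_i\pi_i(1-\ell_i)\le2\beta d$.*

*(c) If $v$ is a unit vector with $r_i=\theta_i\cdot v\ge0$ for all $i$, and $t_i\ge0$, then*

$$
\sum_iw_iK(r_i)t_i\le(1-c_*d)\Big(\sum_i\pi_it_i^q\Big)^{1/q}.
$$

*Proof.* Part (a) follows from $t_it_j\le(t_i^2+t_j^2)/2$ and $\rho(\Sigma_{ij})\ge0$.

For (b), note that $\ell_i\ge\sum_j\pi_j\rho(\Sigma_{ij})\ge1-\beta(1-\theta_i\cdot\bar\theta)$. Averaging over $i$ gives the bound $\beta(1-|\bar\theta|^2)\le2\beta d$.

For (c), let

$$
D_0=1-\langle f,\Psi(v)\rangle,\qquad D_1=\sum_iw_i\rho(r_i)(1-r_i),\qquad D=\sum_i\pi_i(1-r_i)\ge d.
$$

By (a) and the Cauchy–Schwarz inequality,

$$
D-D_1=\Big\langle\sum_iw_i(1-r_i)\Psi(\theta_i),\,f-\Psi(v)\Big\rangle\le\sqrt{2DD_0}\le D/2+D_0 .
$$

Hence $\sum_iw_iK(r_i)=1-D_0-\varepsilon D_1\le1-\varepsilon d/2$. Part (a) also gives

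$$
\sum_iw_iK(r_i)t_i^{q/2}\le\Big\langle\sum_iw_it_i^{q/2}\Psi(\theta_i),\Psi(v)\Big\rangle\le\Big(\sum_i\pi_it_i^q\Big)^{1/2}.
$$

Hölder's inequality and $(1-\varepsilon d/2)^{1-2/q}\le1-c_*d$ finish the proof. ∎

Define

$$
k(t)=\int_0^t\exp(\lambda x+x_+^2/2)\,dx,
$$

and let $\widetilde Z$ be the unique solution of $\sum_i\pi_ik(Z_i-\widetilde Z)=0$. The next proof adapts the use of Ehrhard's inequality in Gozlan et al. (2017), who treat exponential moments and also credit the result to van Handel.

**Lemma A.2.** *We have $\widetilde Z\ge\bar Z$, and $\mathbb P(\widetilde Z>y)\le\bar\Phi(y)$ for all $y\ge y_0$.*

*Proof.* The function $k$ is increasing and convex, and $k(t)\ge t$. This gives the first claim.

As a function of $X$, $\widetilde Z$ has a convex epigraph. It is also 1-Lipschitz, because it is monotone in the $Z_i$ and commutes with common shifts. By Ehrhard's inequality and isoperimetry, $m(x)=Q_{\widetilde Z}(\Phi(x))$ is convex and 1-Lipschitz.

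Let $\chi(x)=k(x-y+1)_+$. For $s\ge0$, we have $k'(s+t)\ge k'(s)k'(t)$ when $t\ge0$, and the reverse when $t\le0$. Therefore $k(s+t)\ge k(s)+k'(s)k(t)$ for all $t$. When $\widetilde Z\ge y-1$, apply this with $s=\widetilde Z-y+1$ and $t=Z_i-\widetilde Z$, and average over $i$. This gives $\chi(\widetilde Z)\le\sum_i\pi_i\chi(Z_i)$, which is trivial when $\widetilde Z<y-1$. Thus

$$
\mathbb E[\chi(m(Z))]\le\mathbb E[\chi(Z)].
$$

On $(y-1,\infty)$, the function $\chi'\phi$ is proportional to an exponential density with rate $y-1-\lambda\ge1$. Hence $\mathbb E[\chi(Z)]<\infty$ and $\mathbb E[\chi'(Z)(Z-y)]\le0$. Let $\varsigma\in[0,1]$ be a subgradient of $m$ at $y$. Convexity of $\chi$ and $m$ yields

$$
0\ge\mathbb E[\chi'(Z)(m(Z)-Z)]\ge(m(y)-y)\,\mathbb E[\chi'(Z)]-(1-\varsigma)\,\mathbb E[\chi'(Z)(Z-y)].
$$

It follows that $m(y)\le y$. ∎

For $y\in J$, put $s=z-y$ and

$$
\Gamma_y(\zeta)=\sup_{0<r\le1}\frac{g_1(\zeta+sr)-g_1(\zeta)}{K(r)} .
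$$

**Lemma A.3.** *For large $z$, all $y\in J$ and all $m\in[y-1,y+1]$:*

*(a) $\Gamma_y(m)=g(m+s)-g(m)\ge g(m+s)/2$;*

*(b) $\Gamma_y(\zeta)\le\Gamma_y(\zeta')$ whenever $\zeta\le\zeta'$ and $\zeta'\ge y-2$;*

*(c) if $\widetilde Z\le m$, then $\sum_i\pi_i\Gamma_y(Z_i)^q\le\Gamma_y(m)^q$.*

*Proof.* The function $g_1'$ is bounded on $(-\infty,x_0]$ and increases to infinity after $x_0$. So for large $z$, $g_1'(x)\le g_1'(x')$ whenever $x\le x'$ and $x'\ge y_0-2$. This proves (b).

Fix $\eta\in(0,1/2)$ and $\vartheta_1$ with $\vartheta/(1-\eta)<\vartheta_1<1$. We claim that there is $\varepsilon_0>0$ such that, for large $z$, all $\zeta\in I=[y-2,\,y+\varepsilon_0z]$ and all $r\in[0,1]$,

$$
\frac{g(\zeta+sr)-g(\zeta)}{g(\zeta+s)-g(\zeta)}\le K(r),\qquad
\frac{g(\zeta)}{g(\zeta+s)}\le\eta,\qquad
\frac{g'(\zeta)}{g'(\zeta+s)}\le\eta. \tag{8}
$$

*Suppose $\kappa<\infty$.* Fix $\kappa_1\in(\beta+\varepsilon,\kappa)$. For large $x$, both $g(x)/x^{\kappa_1}$ and $g'(x)/x^{\kappa_1-1}$ increase. In particular, $g$ is a convex function of $x^{\kappa_1}$ there. With $t=\zeta/s$, the first ratio in (8) is therefore at most

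$$
P_t(r)=\frac{(t+r)^{\kappa_1}-t^{\kappa_1}}{(t+1)^{\kappa_1}-t^{\kappa_1}},
$$

and the other two are at most $\{t/(1+t)\}^{\kappa_1-1}$. As $t\to0$, $P_t(r)\to r^{\kappa_1}$ in $C^1[0,1]$, with equality at both endpoints. By (4), $K(r)-r^{\kappa_1}$ is at least a positive multiple of $r(1-r)$. So (8) holds for small $t$. Since $y=o(z)$, we have $t\le2\varepsilon_0$ for large $z$, and a small $\varepsilon_0$ works.

*Suppose $\kappa=\infty$.* Take $\varepsilon_0=1$. Then $[\zeta,\zeta+s]\subset[y_0-2,2z]$, and $s\ge(1-\vartheta)z-1$. For any fixed $L$ and large $z$, both $sa$ and $sg'/g$ exceed $L$ on this interval. The last two ratios in (8) are then at most $e^{-L}$. Also, $g(\zeta+sr)$ is a convex function of $e^{Lr}$, so the first ratio is at most

$$
\frac{e^{Lr}-1}{e^L-1}\le re^{-L(1-r)/2}.
$$

By (4), this is at most $K(r)$ when $L$ is large. This proves (8), and (a) follows.

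For (c), let $\psi=\Gamma_y^q$ and $\mu=\psi'(m)>0$. It is enough to prove

$$
\psi(m+t)\le\psi(m)+\mu k(t)\qquad\text{for all }t\in\mathbb R, \tag{9}
$$

since $\widetilde Z\le m$ implies $\sum_i\pi_ik(Z_i-m)\le0$.

On $I$ we have $\Gamma_y(\zeta)=g(\zeta+s)-g(\zeta)$. By (6)–(8), for large $z$ and $m+t\in I$,

$$
\frac{\psi''}{\psi'}(m+t)=\Big[(q-1)\frac{\Gamma_y'}{\Gamma_y}+\frac{\Gamma_y''}{\Gamma_y'}\Big](m+t)\le\frac{q(\bar a+b+bt_+)}{1-\eta}\le\vartheta_1(\lambda+t_+).
$$

Thus $\psi'(m+t)\le\mu k'(t)$ for $t\ge0$ with $m+t\in I$. Likewise, $\psi'(m+t)\ge\mu e^{\vartheta_1\lambda t}\ge\mu k'(t)$ for $-1\le t\le0$. Integration gives (9) on these two ranges.

For $t<-1$, part (b) gives, for large $z$,

$$
\psi(m+t)\le\psi(m-1)\le\psi(m)-\mu\,\frac{1-e^{-\vartheta_1\lambda}}{\vartheta_1\lambda}\le\psi(m)-\frac\mu\lambda\le\psi(m)+\mu k(t).
$$

In the remaining range, $t\ge\varepsilon_0z-1$. Convexity of $g$ on $[x_0,\infty)$ and (4) give $\Gamma_y(m+t)\le Cg(m+s+t)$. From (8) and $xg'\ge g$ we get $\mu\ge g(m+s)^q/(Cz)$. Hence (6) implies

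$$
\psi(m+t)/\mu\le Cz\exp\{\vartheta_1(\lambda t+t^2/2)\}.
$$

On the other hand, $k(t)\ge k'(t-1)\ge\exp(\lambda t+t^2/2-\lambda-t)$. Since $\lambda\le z$ and $t\ge\varepsilon_0z-1$, the second expression exceeds the first for large $z$. This proves (9). ∎

Finally, define the remainder

$$
R=\sum_i\pi_ig_1(Z_i)+\sum_iw_i(1-\ell_i)g(Z_i)-g_1(\bar Z).
$$

**Lemma A.4.** *$\|R\|_2^2\le Cd$ and $\|\mathbb E[R\mid\bar Z]\|_2\le Cd$.*

*Proof.* Let $G=\bar Z/(1-d)$, which is standard normal. Let $r_i=\operatorname{corr}(Z_i,G)\in[0,1]$, so that $\sum_i\pi_i(1-r_i)=d$. Split $R$ into

$$
R_1=\sum_i\pi_i\{g_1(Z_i)-g_1(G)\},\qquad R_2=\sum_iw_i(1-\ell_i)g(Z_i),\qquad R_3=g_1(G)-g_1(\bar Z).
$$

By Assumption 4.1(i), the Hermite coefficients $\alpha_j$ of $g_1$ satisfy $\sum_jj^2\alpha_j^2<\infty$. The variable $g_1(Z_i)-g_1(G)$ has squared norm $2\sum_j\alpha_j^2(1-r_i^j)\le C(1-r_i)$. Its conditional expectation given $G$ has squared norm $\sum_j\alpha_j^2(1-r_i^j)^2\le C(1-r_i)^2$. Averaging over $i$ proves both bounds for $R_1$.

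For $R_2$, note that $\mathbb E[g(Z_i)g(Z_j)]\le\Sigma_{ij}\le\rho(\Sigma_{ij})/c_1$. Lemma A.1(a) and (b) then give $\|R_2\|_2^2\le Cd$. This implies the conditional bound if $d>1/2$. If $d\le1/2$, use

$$
\|\mathbb E[g(Z_i)\mid G]\|_2\le r_i=\frac{\sum_j\pi_j\Sigma_{ij}}{1-d}\le\frac{2\ell_i}{c_1}
$$

together with Lemma A.1(b).

Finally, $|R_3|\le Cd|G|e^{bG^2/2}$, whose norm is at most $Cd$. ∎

### A.3 Proof of Theorem 4.1

Let $c=c_*/16$ and $t_*=(1-cd)g(z)$. View $S$ as the function $S(x)=\sum_iw_ig(\theta_i\cdot x)$. For $y\in J$ and $s=z-y$, define

$$
S_y^*=\max_{|x-X|\le s}S(x).
$$

By isoperimetry, it suffices to find one $y\in J$ with $\mathbb P(S_y^*>t_*)\le\bar\Phi(y)$. Indeed, this implies $\mathbb P(S\le t_*)\ge\Phi(z)$.

**Step 1: a pointwise bound.** The gradient of $S$ is a positive combination of the $\theta_i$. It never vanishes, because $\Sigma$ has nonnegative entries. The maximum is therefore attained at $X+sv$, where $v$ is the normalized gradient at that point. In particular, $r_i=\theta_i\cdot v\ge0$.

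Since $g_2\le0$, we have $g\le g_1+(1-\ell_i)g_2$. Bound the increment of $g_1$ by means of $\Gamma_y$, and that of $g_2$ by means of $\bar g$ and (4). This gives

$$
S_y^*\le R+g_1(\bar Z)+\sum_iw_iK(r_i)t_i,\qquad t_i=\Gamma_y(Z_i)+Cz(1-\ell_i)\bar g(Z_i).
$$

Suppose that $\widetilde Z\le m$ for some $m\in[y-1,y+1]$. The second term of $t_i$ is nonzero only when $Z_i<0$ and $\ell_i<1$. In that case $\Gamma_y(Z_i)\le\G_y(m)$, where $\Gamma_y(m)$ is as in Lemma A.3. For these $i$, apply the inequality

$$
(x+x')^q\le(1+\eta)x^q+C\eta^{1-q}x'^q\qquad(x,x'\ge0,\ 0<\eta\le1)
$$

with $\eta=c_*(1-\ell_i)/(2\beta)$. Lemmas A.1(b) and A.3(c) yield

$$
\sum_i\pi_it_i^q\le(1+c_*d)\Gamma_y(m)^q+Cz^qH,\qquad H=\sum_i\pi_i(1-\ell_i)\bar g(Z_i)^q,
$$

and $\mathbb E[H]\le Cd$. Now use Lemma A.1(c), concavity of the $q$th root, and $g_1(\bar Z)\le g(m)$. We obtain

$$
S_y^*\le R+g(m+s)-\tfrac12c_*d\,\Gamma_y(m)+Cz^qH\,\Gamma_y(m)^{1-q}. \tag{10}
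$$

**Step 2: converting the errors into a shift of level.** Take $m=y+\Delta$ with $|\Delta|\le1/y_0$. By (7), $\bar a\le y_0/2$. Hence (6), Taylor's theorem and Lemma A.3(a) give, for large $z$,

$$
g(z+\Delta)\le g(z)+g'(z)(\Delta+y_0\Delta^2),\qquad\Gamma_y(m)\ge g(z)/4.
$$

Put $U=R/g'(z)$ and $V=C\Lambda^{-q}H/d$, with $C$ large enough. By (10), whenever $\widetilde Z\le y+\Delta$,

$$
S_y^*-t_*\le g'(z)(\Delta+y_0\Delta^2+U)-cd\,g(z)(1-V). \tag{11}
$$

Define

$$
\varepsilon_1=\frac1{24y_0},\qquad\delta=\min\Big\{\frac{cd\,g(z)}{g'(z)},\ \varepsilon_1\Big\},\qquad\mathcal G=\{|U|\le\varepsilon_1,\ \delta V\le\varepsilon_1\}.
$$

Since $g'(z)/g(z)\le y_0$, we have $d\le Cy_0\delta$. Together with (5), Lemma A.4 and Markov's inequality, this gives

$$
\mathbb E[U^2]+\delta\,\mathbb E[V]+\mathbb P(\mathcal G^c)\le\delta\Lambda^{-2+o(1)}. \tag{12}
$$

On $\mathcal G$ we have $cd\,g(z)(1-V)\ge g'(z)\delta(1-V)$. Indeed, either the two coefficients are equal, or $\delta=\varepsilon_1$ and then $V\le1$.

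Let $T=U+\delta V-\delta$, so that $|T|\le2\varepsilon_1$ on $\mathcal G$, and choose $\Delta=-T-4y_0T^2$. This random choice is allowed because (11) holds pointwise. We have $|\Delta|\le2|T|\le1/y_0$ and $\Delta+y_0\Delta^2+T\le0$. Thus, on $\mathcal G$, the inequality $\widetilde Z\le y+\Delta$ implies $S_y^*\le t_*$.

On $\mathcal G$ we also have $4y_0T^2\le12y_0U^2+\delta V/2+\delta/2$. Set

$$
Y=\widetilde Z+U+12y_0U^2+2\delta V,
$$

which does not depend on $y$. We have shown that

$$
\mathbb P(S_y^*>t_*)\le\mathbb P(\mathcal G^c)+\mathbb P(Y>y+\delta/2)\qquad\text{for all }y\in J. \tag{13}
$$

**Step 3: averaging over the level.** Fix a smooth probability density supported in $[1/4,3/4]$, and let $\Omega$ be the distribution function of its translate by $y_0$. The derivatives of $\Omega$ are bounded by constants. By Taylor's theorem and (12),

$$
\mathbb E[\Omega(Y)]\le\mathbb E[\Omega(\widetilde Z)]+\mathbb E[\Omega'(\widetilde Z)U]+\delta\Lambda^{-2+o(1)}. \tag{14}
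$$

Lemma A.2 gives $\mathbb E[\Omega(\widetilde Z)]\le\mathbb E[\Omega(Z)]$.

To bound the linear term, use both parts of Lemma A.2 and the boundedness of $\Omega'$ and $\Omega''$:

$$
\begin{aligned}
\|\Omega'(\widetilde Z)-\Omega'(\bar Z)\|_2^2
&\le C\int_J\mathbb P(\bar Z\le x<\widetilde Z)\,dx\\
&\le C\int_J\Big[\bar\Phi(x)-\bar\Phi\Big(\frac x{1-d}\Big)\Big]dx\ \le\ Cd\,y_0\phi(y_0).
\end{aligned}
$$

The last step is the mean value theorem if $d\le1/2$, and is immediate otherwise. Also $\|\Omega'(\bar Z)\|_2^2\le C\bar\Phi(y_0)$. By Lemma A.4,

$$
|\mathbb E[\Omega'(\widetilde Z)R]|\le\|\Omega'(\widetilde Z)-\Omega'(\bar Z)\|_2\|R\|_2+\|\Omega'(\bar Z)\|_2\|\mathbb E[R\mid\bar Z]\|_2\le d\,\Lambda^{-p/2+o(1)}.
$$

So the linear term in (14) is at most $\delta\Lambda^{-1-p/2+o(1)}$.

Integrate (13) against the density $\Omega'(y+\delta/2)$, which is supported in $J$. Since

$$
\int\Omega'(y+\delta/2)\bar\Phi(y)\,dy\ge\mathbb E[\Omega(Z)]+\tfrac\delta2\phi(y_0+1),
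$$

we conclude from (5), (12) and (14) that

$$
\int\Omega'(y+\delta/2)\big[\mathbb P(S_y^*>t_*)-\bar\Phi(y)\big]dy
\le\delta\Big(\Lambda^{-2+o(1)}+\Lambda^{-1-p/2+o(1)}-\Lambda^{-p+o(1)}\Big).
$$

Because $p<2$, the right side is negative once $z$ exceeds a number that depends only on $g$ and $\rho$. Some $y\in J$ then has $\mathbb P(S_y^*>t_*)<\bar\Phi(y)$, as required. ∎

### A.4 Proof of Proposition 4.1

Throughout, $G$ and $G'$ are independent standard normal variables.

(i) Take $w_1=w_2=1/2$ and $v=\sqrt{(1+r)/2}$, and write $Z_{1,2}=vG\pm\sqrt{1-v^2}\,G'$. For large $z$, the event $\{G>z-1,\ |G'|\le1\}$ has probability greater than $\bar\Phi(z)$. On this event $S>g(vz-2)$. Since $g$ is regularly varying with index $\kappa$,

$$
\liminf_{u\to1}Q_S(u)/Q_\xi(u)\ge v^\kappa .
$$

As $r\uparrow1$, we have $v^{2\kappa}=1-\kappa(1-r)/2+o(1-r)$ and $\sigma_\rho^2=1-\beta(1-r)/2+o(1-r)$. Thus $v^\kappa>\sigma_\rho$ for $r$ close to one.

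(ii) Let $Z_1=G$ and $Z_2=-G\cos t+G'\sin t$, and let $t\downarrow0$. Since $g$ is odd, $S/t\to g'(G)G'$ and $\mathbb V(S)/t^2\to\beta=\mathbb E[g'(Z)^2]$. Define $z'$ by $\bar\Phi(z')\bar\Phi(1)=2\bar\Phi(z)$. For large $z$, the variable $g'(G)G'$ exceeds $g'(z')$ with probability at least $2\bar\Phi(z)$. Hence $Q_S(u)/\operatorname{sd}(S)\ge g'(z')/\sqrt\beta$ for small $t$. For a Student marginal, $g(z')/g(z)$ is bounded away from zero and $g'/g\to\infty$. So $g'(z')/g(z)\to\infty$.

(iii) Take equal weights and apply the central limit theorem. ∎

### A.5 Proof of Corollary 5.1

Apply Theorem 4.1, on the Pearson scale, to $S$ and to $-S$. The latter is generated by the function $-g(-x)$ and the vector $-Z$, which has the same correlation matrix. Choose $\tau_0$ so that both conclusions hold at level $1-\tau_0/2$ and $Q_\xi(\tau_0/2)<0<Q_\xi(1-\tau_0/2)$. For $\tau\le\tau_0$,

$$
\mathbb P\big(S>\bar\sigma Q_\xi(1-\tau/2)\big)\le\tau/2,\qquad\mathbb P\big(S<\bar\sigma Q_\xi(\tau/2)\big)\le\tau/2 .
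$$

The variable $S$ has no atoms, since its gradient never vanishes. The result follows from (2) and Slutsky's theorem. ∎

## Appendix B: On Assumption 4.1 and Table 1

Assumption 4.1 is invariant to location and scale. We therefore use the usual forms of the distributions, with $\beta=\mathbb E[g'(Z)^2]/\mathbb V(g(Z))$.

**The index $\kappa$.** For the lognormal and Johnson $S_U$ distributions, $a$ tends to a positive constant and $a'\to0$, so $\kappa=\infty$.

For the other rows, let $h=\phi/\bar\Phi$. It is standard that $h'=h(h-x)\in(0,1)$, and that $h\sim x$ and $h'\to1$ as $x\to\infty$. Let $e$ be the ratio of the survival function of the marginal to its density. Then $g'=h\,e(g)$, and so

$$
a=h-x+h\,e'(g),\qquad a'=h'-1+h'e'(g)+h^2e(g)e''(g).
$$

- For Student and Pareto tails of index $\nu>2$, we have $e'(t)\to1/\nu$ and $e(t)e''(t)=O(t^{-2})$. Thus $\kappa=\infty$ and $a'\to1/\nu<1/2$.
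- For logistic, Laplace and gamma tails, $e(t)\to1$, $e'(t)=O(t^{-2})$, $e''(t)=O(t^{-3})$ and $g(x)\sim x^2/2$. Thus $\kappa=2$ and $a'\to0$.

These expansions also give Assumption 4.1(i) as $x\to\infty$. As $x\to-\infty$, it follows by symmetry or because $g'$ and $g''$ grow at most exponentially.

**The index $\beta$.** The inequality $h'<1$ gives $h(x)\le(x+\sqrt{x^2+4})/2$.

- For the logistic, $g'(x)=h(x)+h(-x)\le\sqrt{x^2+4}$ and the variance is $\pi^2/3$. So $\beta\le15/\pi^2$.
- For the Laplace, $g'(x)^2=h(|x|)^2\le x^2+2$ and the variance is $2$. So $\beta\le3/2$.
- For the exponential, Gaussian integration by parts gives $\beta=\mathbb E[h^2]=\mathbb E[h'+Zh]=2\mathbb E[h']<2$.
- For a gamma variable $Y$ with shape $s$, we have $\mathbb V(Y)=s$, $\mathbb E[Y^2]=s(s+1)$ and $\mathbb E[Y^2\log Y]>0$. The logarithmic Sobolev inequality (Gross, 1975) states that $2\mathbb E[g'(Z)^2]\ge\mathbb E[Y^2\log(Y^2/\mathbb E[Y^2])]$. Hence $\beta\ge-\frac12\log\{s(s+1)\}>2$ for $s\le0.01$.
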